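# Provably distilling a pessimistic ensemble without sampling from it

Claude

*Autonomous unpublished manuscript*

## Abstract

PEPO (Barla et al., 2026) counters over-optimization by generating from the pointwise minimum of an ensemble of DPO policies. Its rejection sampler can have an exponentially small acceptance rate, and we ask whether this cost can be removed.

At generation time it cannot. With rewards of range $R$ and KL coefficient $\beta$, every decoder that reads the members' next-token probabilities needs $e^{\Omega(R/\beta)}$ queries to keep a single-policy guarantee. In particular, token-level PEPO does not keep it.

At training time it can, for a realizable log-linear student from which we can generate. We train the student against its own generations, weighted by how likely they are to be rejected. Polynomially many generations yield one checkpoint with the ensemble's guarantee, fast rate included, up to a distillation error that vanishes at the same rates. Applied to a confidence set around DPO, the method has suboptimality $\widetilde{\mathcal O}(e^{2R}C_\infty^\pi d^{3/2}/(\beta N))$ against every comparator $\pi$, without knowing the data distribution. Pointwise penalties give $d^2$ in place of $d^{3/2}$ and output a policy outside the class.

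## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) can move probability onto responses whose rewards the data cannot verify. The accepted certificate against this *over-optimization* is a guarantee that requires the data to cover only the comparator policy.

Barla et al. (2026) pursue such a guarantee when the data distribution $\pi_{\rm data}$ is unknown. Their algorithm, PEPO, trains several policies on disjoint data and takes their pointwise minimum. Pointwise pessimism is also the mechanism behind the fast $1/N$ rates for KL-regularized learning (Zhao et al., 2026; K. Ji et al., 2026).

The minimum is hard to use, however. Barla et al. report that the acceptance rate of their exact sampler collapses as training proceeds, and their large experiments use a token-level substitute. The minimum also depends on per-prompt offsets, which are available only at logged prompts. Ordinary distillation would require the very samples that are hard to obtain.

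> **Question.** A collapsed rejection sampler still produces rejections. Are these enough to train a policy that has the ensemble's guarantee and needs no rejection step?

For log-linear students, the answer is yes. Our algorithm, REDI (*Rejection Distillation*), pushes the student from each generation toward a logged response, in proportion to the probability of rejection. The student need not come close to the ensemble's policy. It is enough that the rejected generations are not overvalued *on average*, and online learning can ensure this.

**Theoretical contribution.**

- No efficient decoder keeps the guarantee of a pessimistic ensemble (Theorem 1).
- REDI transfers the guarantee of any pessimistic ensemble to one policy, with leading constant one (Theorem 3). For log-linear classes, this provides the parametric output that Barla et al. leave open.
- With a confidence set as the ensemble, REDI improves on its teacher's bound by a factor $\sqrt d$ (Theorem 4). To our knowledge, this is the first fast rate under single-policy concentrability that needs only convex optimization and polynomially many generations, however large the response space is.

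**Paper organization.** Section 2 gives the setting and the negative results. Section 3 presents REDI and its guarantees, and Section 4 discusses earlier work. The appendix contains all proofs.

## 2 Preliminaries

The prompt set $\mathcal X$ and the response set $\mathcal A$ are finite, and $\pi_{\rm ref}$ has full support. A logged example consists of a prompt $X\sim\nu_0$, independent responses $B,B'\sim\pi_{\rm data}(\cdot|X)$, and a label. The label prefers $B'$ with probability $\sigma(\Delta^\star(X,B',B))$, where $\sigma$ is the sigmoid and $\Delta^\star(x,a,b)=r^\star(x,a)-r^\star(x,b)$. Both $\nu_0$ and $\pi_{\rm data}$ are unknown. The objective is
$$J(\pi)=\langle\pi,r^\star\rangle-\beta\,{\rm KL}(\pi,\pi_{\rm ref}),$$
with both terms averaged over $\nu_0$.

We write $\mathbb E_\pi f$ for the mean of $f(x,a,b)$ when $x\sim\nu_0$ and, independently given $x$, $a\sim\pi(\cdot|x)$ and $b\sim\pi_{\rm data}(\cdot|x)$. We abbreviate $\mathbb E_{\pi_{\rm data}}$ to $\mathbb E_{\rm data}$. The single-policy concentrability coefficients are
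$$C^\pi=\sum_{x,a}\nu_0(x)\frac{\pi(a|x)^2}{\pi_{\rm data}(a|x)},\qquad C^\pi_\infty=\max_{x,a}\frac{\pi(a|x)}{\pi_{\rm data}(a|x)}.$$
Both are at least one, and for $f\ge0$,
$$\mathbb E_\pi f\le\min\Big\{\sqrt{C^\pi\,\mathbb E_{\rm data}f^2},\ C^\pi_\infty\,\mathbb E_{\rm data}f\Big\}.\tag{1}$$

A policy $p$ with full support has implicit reward gaps
$$\Delta_p(x,a,b)=\beta\log\frac{p(a|x)}{\pi_{\rm ref}(a|x)}-\beta\log\frac{p(b|x)}{\pi_{\rm ref}(b|x)}.$$
Expanding the KL terms gives, for every $\pi$,
$$J(\pi)-J(p)=\mathbb E_\pi[\Delta^\star-\Delta_p]-\mathbb E_p[\Delta^\star-\Delta_p]-\beta\,{\rm KL}(\pi,p).\tag{2}$$

**Pessimistic ensembles.** PEPO combines its members $\pi^\ell$ into
$$\pi_{\rm out}(a|x)\propto\min_\ell\pi^\ell(a|x)e^{-\zeta^\ell(x)}.$$
The offset $\zeta^\ell(x)$ averages $\log(\pi^\ell/\pi_{\rm ref})$ over responses logged at $x$. With a single logged response $b$, this policy is proportional to $\pi_{\rm ref}(a|x)e^{G(x,a,b)/\beta}$, where
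$$G(x,a,b)=\min_\ell\Delta_{\pi^\ell}(x,a,b).$$

**Definition.** The ensemble is *pessimistic* if $G\le\Delta^\star$ everywhere. Its error is ${\rm Err}=\Delta^\star-G$.

The analysis of PEPO is built on establishing this inequality and bounding a mean squared error that dominates $\mathbb E_{\rm data}{\rm Err}^2$. We use none of its proofs. Pessimism is a hypothesis in Theorem 3 and is proved in Theorem 4.

**The student.** Given features $\varphi(x,a)\in\mathbb R^d$, let $r_\theta=\theta^\top\varphi$ and $\pi_\theta\propto\pi_{\rm ref}\,e^{r_\theta/\beta}$. With $z(x,a,b)=\varphi(x,a)-\varphi(x,b)$, the student's gaps are $\Delta_\theta=\theta^\top z$.

**Assumption 1.** The parameter set $\Theta$ is convex and compact, with diameter at most $D$. We have $\|z\|\le1$, $|\Delta_\theta|\le R$ for all $\theta\in\Theta$, and $0<\beta\le R\le D$. Moreover, $r^\star=r_{\theta^\star}$ for some $\theta^\star\in\Theta$.

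The members of the ensemble need not belong to this class. A useful special case is *merging*, where the features are the members' implicit rewards and $\Theta$ is the simplex, up to scaling. For log-linear members, merging is weight averaging.

We assume that we can generate from any $\pi_\theta$, which is the strong sampling oracle of Foster et al. (2025). Explicit convex programs over $\Theta$ are treated as solved exactly.

**Limitations of decoding.** Suppose that responses are strings of $H$ tokens. A *decoder* is a randomized procedure that receives the dataset, $\pi_{\rm ref}$, the members' distributions at all logged prompts, a test prompt, and the exact offsets at that prompt. It adaptively queries prefixes, sees every member's next-token distribution at each of them, and outputs a response. Both exact PEPO and token-level PEPO are decoders.

**Theorem 1.** *Let $H=\lfloor R/(4\beta\log2)\rfloor\ge4$ and fix any dataset size. There is a family of instances with binary tokens and a pessimistic two-member ensemble such that:*

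1. *${\rm Err}=0$ on logged pairs, and $J(\pi_{\rm out})\ge J(\pi_{\rm data})$;*
2. *merging the two members satisfies Assumption 1;*
3. *every decoder making fewer than $2^{H-4}$ queries has $\mathbb E[J(\pi_{\rm data})-J(\pi_{\rm dec})]\ge R/8$ on some instance.*

The comparator here is $\pi_{\rm data}$, so $C^\pi=C_\infty^\pi=1$. The example also invalidates the token-level guarantee in Appendix B of Barla et al. We identify the failing step in Appendix A.1.

**Limitations of standard distillation.** One could fine-tune the student on samples from $\pi_{\rm out}$. One could also train it to maximize the minimum reward, as Coste et al. (2023) do. Neither approach works in general.

**Proposition 2.**

*(a) Unless ${\rm NP}={\rm RP}$, no polynomial-time algorithm samples from $\pi_{\rm out}$ within total variation $1/4$. This holds even when all members and all merged policies generate their tokens independently.*

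*(b) For $R\ge4\beta$, there is a merging instance that satisfies Assumption 1 and has a pessimistic ensemble with ${\rm Err}=0$ on logged pairs, but where every student $p$ maximizing the KL-regularized minimum reward has $J(\pi_{\rm data})-J(p)\ge R/6-7\beta$.*

## 3 The algorithm

### 3.1 Learning from rejections

Consider a policy $p$ used as the proposal for the teacher $\pi_{\rm ref}\,e^{G/\beta}$. If $\Delta_p\ge G$, exact sampling rejects a generation with probability
$$\rho_p=\big(1-e^{(G-\Delta_p)/\beta}\big)_+ .$$
Computing $\rho_p$ requires only the members' probabilities at two responses. We write $\rho_\theta$ for $\rho_{\pi_\theta}$.

REDI takes three batches $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of $N$ examples each. They are independent of the ensemble, and their labels are not used. For $\alpha\in(0,1]$ and $\delta\in(0,1)$, set
$$\iota=d\log\frac{4ND}{\beta}+\log\frac1\delta,\qquad\tau=\max\Big\{\alpha\beta,\ R\sqrt{\iota/N}\Big\},\qquad\gamma=\frac{\tau}{16R^2}.$$
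We assume $N\ge\iota$ throughout.

> **Algorithm 1: REDI**
>
> 1. Let $K=\{\theta\in\Theta:\Delta_\theta\ge G\text{ at every }(X,B',B)\in\mathcal D_1\}$. Choose $\theta_1\in K$ and set $M_0=I/D^2$.
> 2. For $n=1,\dots,N$, with $(X_n,B_n)$ taken from $\mathcal D_2$:
>    - Generate $A_n\sim\pi_{\theta_n}(\cdot|X_n)$.
>    - Set $g_n=\gamma\,\rho_{\theta_n}(X_n,A_n,B_n)\,z(X_n,A_n,B_n)$ and $M_n=M_{n-1}+g_ng_n^\top$.
>    - Let $\theta_{n+1}$ be the projection of $\theta_n-M_n^{-1}g_n$ onto $K$ in the norm $\|\cdot\|_{M_n}$.
> 3. At each prompt of $\mathcal D_3$, generate $N$ independent responses from $\bar\pi=\frac1N\sum_n\pi_{\theta_n}$.
> 4. Return $\hat\pi=\pi_{\hat\theta}$, where $\hat\theta$ maximizes their average log-likelihood over $\Theta$ to within $N^{-2}$.

Line 1 makes the student a valid proposal on the logged pairs, which protects well-covered responses that it may never generate. Line 2 is the Online Newton Step of Hazan et al. (2007), applied to rejection-weighted losses.

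### 3.2 Returning one checkpoint

Lines 3 and 4 turn the mixture of iterates into one policy by supervised fine-tuning. The objective is concave, and one generation from the current student gives an unbiased gradient of norm at most $1/\beta$. Projected stochastic gradient ascent therefore reaches the required accuracy in $\mathcal O(D^2N^4\beta^{-2}\log(2/\delta))$ steps, with probability $1-\delta$.

The number of generations is thus polynomial. It does not depend on $|\mathcal X|$, on $|\mathcal A|$, or on the acceptance rate. At test time, $\hat\pi$ needs neither the ensemble nor the offsets.

### 3.3 Theoretical guarantees

Below, $c$ denotes an absolute constant.

**Theorem 3.** *Let Assumption 1 hold, let the ensemble be pessimistic, and run REDI with $\alpha=1$. With probability at least $1-3\delta$, simultaneously for all policies $\pi$,*
$$J(\pi)-J(\hat\pi)\le\mathbb E_\pi\min\Big\{{\rm Err},\frac{{\rm Err}^2}{2\beta}\Big\}+c\min\Big\{R\sqrt{\frac{C^\pi\iota}{N}},\ \Big(RC_\infty^\pi+\frac{R^2}{\beta}\Big)\frac{\iota}{N}\Big\}.$$
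*For merging, the last term can be replaced by $c\min\{R\sqrt{\iota/N},\,R^2\iota/(\beta N)\}$.*

By (1), the first term is at most
$$\min\Big\{\sqrt{C^\pi\,\mathbb E_{\rm data}{\rm Err}^2},\ \frac{C_\infty^\pi}{2\beta}\,\mathbb E_{\rm data}{\rm Err}^2\Big\},$$
which is the form of PEPO's guarantee. The second term is the price of distillation. It has no factor $e^R$, and $C^\pi_\infty$ and $1/\beta$ enter it additively.

On the instances of Theorem 1, REDI has suboptimality $\widetilde{\mathcal O}(R^2/(\beta N))$ against $\pi_{\rm data}$. Its advantage over a decoder is that it can generate from merged parameters. By Proposition 2(a), this ability does not make $\pi_{\rm out}$ tractable.

We next remove the pessimism hypothesis. Let $\tilde\theta$ be the DPO solution over $\Theta$ on the labeled batch $\mathcal D_1$, whose feature differences are $z_1,\dots,z_N$. Following Zhu et al. (2023), define
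$$V=\frac{R^2}{D^2}I+\sum_nz_nz_n^\top,\qquad E=\big\{\theta\in\Theta:\|\theta-\tilde\theta\|_V\le17e^R\sqrt\iota\big\}.$$
Take $\{\pi_\theta:\theta\in E\}$ as the ensemble. Evaluating $G$ is then a convex program.

**Theorem 4.** *Let Assumption 1 hold. Run REDI with this ensemble, with $K=E$ in line 1, and with $\alpha=1/(4\sqrt\iota)$. With probability at least $1-5\delta$, simultaneously for all policies $\pi$,*
$$J(\pi)-J(\hat\pi)\le c\min\Big\{e^R\sqrt{\frac{C^\pi\iota}{N}},\ \frac{e^{2R}C_\infty^\pi\,\iota^{3/2}}{\beta N}\Big\}.$$

The algorithm uses no knowledge of $\pi_{\rm data}$, $C^\pi$ or $C^\pi_\infty$. Both theorems follow from three steps.

**Step 1: From suboptimality to rejections.** The central lemma holds for any policy and does not need Assumption 1.

**Lemma 5.** *Let the ensemble be pessimistic, let $\alpha\in[0,1]$, and let $p$ have full support. There is a function $\Psi_p(x,a,b)$ such that, for every $\pi$,*
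$$J(\pi)-J(p)\le\mathbb E_\pi\Psi_p+\mathbb E_p\Big[\rho_p\,(\Delta_p-\Delta^\star)-\frac{\alpha\beta}2\rho_p^2\Big].\tag{3}$$
*With $e_p=|\Delta_p-\Delta^\star|$, this function satisfies:*

*(a) $\Psi_p\le\min\{{\rm Err},{\rm Err}^2/(2\beta)\}$ where $\Delta_p\ge G$, and $\Psi_p\le e_p$ elsewhere;*

*(b) $\Psi_p\le\alpha\beta\rho_p^2+\min\{e_p,\ \rho_pe_p+2e_p^2/\beta\}$ if $\alpha\le1/4$.*

The only cost of skipping the rejection step is therefore the signed overvaluation of the generations that would have been rejected. The rejection rate itself can stay close to one.

**Step 2: Removing the overvaluation.** This cost involves the unknown $\Delta^\star$. Summed over the iterates, however, it is the regret of an online learner against $\theta^\star$ on observable linear losses. The negative term in (3) pays for the variance of these losses. Define
$$\varepsilon=\frac{R^2\iota}{\tau N}=\min\Big\{R\sqrt{\frac\iota N},\ \frac{R^2\iota}{\alpha\beta N}\Big\}.$$

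**Lemma 6.** *Condition on the ensemble and on $\mathcal D_1$, and suppose $\theta^\star\in K$. With probability at least $1-\delta$,*
$$\frac1N\sum_{n=1}^N\mathbb E_{\pi_{\theta_n}}\Big[\rho_{\theta_n}(\Delta_{\theta_n}-\Delta^\star)-\frac{\alpha\beta}2\rho_{\theta_n}^2\Big]\le49\,\varepsilon.$$

**Step 3: Fine-tuning loses almost nothing.** At the population level, projecting onto a log-convex class that contains $\pi_{\theta^\star}$ can only increase $J$. This is the Pythagorean inequality of Csiszár and Matúš (2003). We need a finite-sample version with a fast rate.

**Lemma 7.** *With probability at least $1-\delta$, we have $J(\bar\pi)-J(\hat\pi)\le27\,\varepsilon$.*

Since $J$ is concave, $J(\bar\pi)\ge\frac1N\sum_nJ(\pi_{\theta_n})$. Hence, if the ensemble is pessimistic and $\theta^\star\in K$, then with probability at least $1-2\delta$,
$$J(\pi)-J(\hat\pi)\le\sup_{\theta\in K}\mathbb E_\pi\Psi_{\pi_\theta}+76\,\varepsilon\qquad\text{for all }\pi.\tag{4}$$
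Theorem 3 follows from Lemma 5(a), and Theorem 4 from Lemma 5(b).

### 3.4 Detailed comparison with pointwise penalties and DPO+SFT

Zhao et al. (2026) subtract a pointwise penalty from the estimated reward and take $\pi_{\rm data}=\pi_{\rm ref}$. Against the regularized optimum, they obtain $\widetilde{\mathcal O}(D^2_{\pi^\star}\log\mathcal N/(\beta N))$, where $\mathcal N$ is a covering number and $D^2_{\pi^\star}$ measures feature coverage. For linear rewards, $\log\mathcal N=\widetilde{\mathcal O}(d)$, and $D^2_{\pi^\star}$ can be of order $dC_\infty^{\pi^\star}$. In terms of density ratios, their rate is thus $C_\infty^{\pi^\star}d^2/(\beta N)$.

The teacher in Theorem 4 has the same $d^2$ bound, because it pays the squared confidence width. By Lemma 5(b), the student's main cost is the width times its own error, which saves a factor $\sqrt d$. Its output also stays in the class, and its guarantee covers every comparator.

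DPO+SFT (Liu et al., 2024) returns one policy for convex classes, and SPAC (X. Ji et al., 2024) trains against its own generations. Both give $N^{-1/2}$ rates. Replacing $\rho$ by one in line 2 gives an update of their kind, whose cost is linear in the reward error. The rejection weight is small where the members agree, and this makes our cost quadratic.

## 4 Related Work

Vyas et al. (2023) sample from the minimum of models trained on disjoint data for copyright protection. Kalai et al. (2025) develop consensus sampling for safety. The efficiency of both depends on the overlap between the models. Chan et al. (2026) show that token-level and response-level ensembles behave differently, and they approximate the latter by sequential Monte Carlo. Theorem 1 shows that, in the worst case, no method with next-token access and a small query budget preserves even the single-policy guarantee.

Fisch et al. (2025) distill a set of reward models by maximizing the worst-case average advantage over a baseline. Their pessimism acts on whole policies, while ours acts on individual responses. Khalifa et al. (2021) distill an unnormalized target by importance weighting, which relies on the proposal covering the target. Recent distillation theory, such as Liu et al. (2026), uses the teacher's rollouts or next-token probabilities. Neither is tractable for $\pi_{\rm out}$.

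Contrasting generated and logged behavior through online learning goes back to apprenticeship learning (Syed and Schapire, 2007). The insight that pointwise pessimism and KL curvature give a squared-error bound is due to Zhao et al. (2026). Lemma 5 extends that bound to policies that are not themselves pessimistic.

## 5 Conclusions

A pessimistic ensemble can be exponentially expensive to decode, yet its guarantee can be passed to one log-linear policy using only rejection probabilities. Two questions remain.

**Autoregressive students.** Lemma 5 holds for every policy, but Lemmas 6 and 7 need response-level log-linearity. Generating from such policies is efficient for $n$-gram features and reference models, but not in general. Our theorems do not cover arbitrary neural students.

**The dimension.** With observed rewards, the known lower bound is linear in $d$ (Zhao et al., 2026), and it is attained in the tabular case (K. Ji et al., 2026). We do not know whether an efficient method can improve on $d^{3/2}$ for general features.

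## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Barla, E. Nevali, L. Viano, V. Cevher. Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239, 2026.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- R. S. M. Chan et al. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432, 2026.
- T. Coste, U. Anwar, R. Kirk, D. Krueger. Reward model ensembles help mitigate overoptimization. arXiv:2310.02743, 2023.
- I. Csiszár, F. Matúš. Information projections revisited. IEEE Trans. Inf. Theory, 2003.
- A. Fisch et al. Robust preference optimization through reward model distillation. TMLR, 2025.
- D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.
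- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- X. Ji, S. Kulkarni, M. Wang, T. Xie. Self-play with adversarial critic. arXiv:2406.04274, 2024.
- A. T. Kalai, Y. T. Kalai, O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493, 2025.
- M. Khalifa, H. Elsahar, M. Dymetman. A distributional approach to controlled text generation. ICLR, 2021.
- H. Liu, C.-Y. Wei, J. Zimmert. Reverse-KL policy distillation: statistical guarantees and limits. arXiv:2610.30844, 2026.
- Z. Liu et al. Provably mitigating overoptimization in RLHF: your SFT loss is implicitly an adversarial regularizer. NeurIPS, 2024.
- R. Rafailov et al. Direct preference optimization. NeurIPS, 2023.
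- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
- N. Vyas, S. Kakade, B. Barak. On provable copyright protection for generative models. ICML, 2023.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. ICLR, 2026.
- B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.

## A Limits of decoding and standard distillation

### A.1 Proof of Theorem 1

Let the dataset have size $m$, and let $\nu_0$ be uniform on $8m$ prompts. Let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$. For each prompt $x$, draw an independent uniform key $k(x)\in\{0,1\}^{H-1}$. Write a response as $(s,t)$, where $t$ is the last token, and set
$$r_1(x,(s,t))=Rt,\qquad r_2(x,(s,t))=\begin{cases}Rt&\text{if }s=k(x),\\R(1-t)&\text{otherwise.}\end{cases}$$
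The members are $\pi^\ell\propto\pi_{\rm ref}\,e^{r_\ell/\beta}$, and $r^\star=(r_1+r_2)/2$. The policy $\pi_{\rm data}$ always returns $(k(x),1)$. The DPO loss is then constant, so both members are DPO solutions.

Since $\Delta^\star$ is the average of the members' gaps, the ensemble is pessimistic and item 2 holds. A logged pair consists of identical responses, so its error is zero.

The two members have the same normalizing constant and the same offset, and neither depends on the keys. Hence $\pi_{\rm out}$ maximizes the regularized objective for the reward $\min(r_1,r_2)$. This reward is at most $r^\star$, with equality at the logged response. Item 1 follows.

For item 3, each member gives the two completions of every $s$ the rewards $0$ and $R$, in some order. Its first $H-1$ tokens are therefore exactly uniform. The answer to a query depends on the key only through whether the queried prefix equals $k(x)$.

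Suppose that the test prompt is not logged. Fix the decoder's randomness and consider the run in which no query hits the key. Its queries and its output prefix form a list of at most $2^{H-4}$ strings, which is independent of $k(x)$. The real run can output the prefix $k(x)$ only if this list contains it. That event has probability at most $1/8$.

The test prompt is logged with probability at most $1/8$, and every response with another prefix has true reward $R/2$. Therefore
$$\mathbb E J(\pi_{\rm dec})\le\frac R2+\frac14\cdot\frac R2=\frac{5R}8,\qquad J(\pi_{\rm data})=R-\beta H\log2\ge\frac{3R}4 .$$
Some choice of keys attains the gap $R/8$. ∎

**Consequence for token-level PEPO.** The members have identical next-token distributions along the logged response. The token-level error of Barla et al. therefore vanishes on the data, and their bound would give nonpositive suboptimality against $\pi_{\rm data}$. Yet token-level PEPO finds the key only with probability $2^{1-H}$.

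Their proof identifies the locally normalized policy with the maximizer of a KL-regularized objective. That maximizer is the *globally* normalized product of the token minima. The two differ because the local normalizers depend on the prefix.

### A.2 Proof of Proposition 2

**(a)** Take a 3-CNF formula on $H$ variables, with three distinct variables in each clause. Let $\pi_{\rm ref}=\pi_{\rm data}$ be uniform, and let $\beta=R/(3H)$. Let $r_\ell(a)$ be $R/3$ times the number of true literals in clause $\ell$.

These rewards are additive over tokens, so all members and merged policies are product distributions. Each $r_\ell$ has mean $R/2$ under $\pi_{\rm data}$. With exact offsets, it follows that $\pi_{\rm out}\propto\exp(\min_\ell r_\ell/\beta)$.

A satisfying assignment has weight at least $e^H$, and every other assignment has weight one. If the formula is satisfiable, a sample from $\pi_{\rm out}$ thus satisfies it with probability at least $1/2$. An approximate sample does so with probability at least $1/4$.

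**(b)** Take one prompt and three responses, with $\pi_{\rm ref}=(0.1,0.45,0.45)$ and $\pi_{\rm data}=(1,0,0)$. Set
$$r_1=R\,(\tfrac12,1,0),\qquad r_2=r^\star=R\,(\tfrac12,\tfrac14,\tfrac34).$$
The rewards agree at the logged response, so centering changes their minimum only by a constant.

A merged policy has the form $p\propto(0.1,\,0.45t,\,0.45/t)$ with $t>0$, so $p_1\le0.1$. Its expected minimum reward is $\frac R4(1+p_1-p_3)$, and its KL divergence from $\pi_{\rm ref}$ lies in $[0,\log10]$.

The first member has $t=e^{R/(2\beta)}>4.5$, and hence $p_1\ge p_3$. Comparing with this member, any maximizer satisfies $\frac R4(p_3-p_1)\le\beta\log10$. Consequently,
$$J(p)\le\frac R4(1+p_1+2p_3)\le0.325R+2\beta\log10.$$
Since $J(\pi_{\rm data})=R/2-\beta\log10$, the claim follows. ∎

## B Analysis of REDI

The definitions of $\tau$ and $\varepsilon$ give
$$\gamma\le\frac1{16R},\qquad 0\le\tau-\alpha\beta\le\varepsilon,\qquad\frac RN\le\varepsilon.\tag{5}$$
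For the middle inequality, note that either $\tau=\alpha\beta$ or $\tau=\varepsilon$. We also use $\iota\ge1$ and $d\log(1+ND^2/R^2)\le2\iota$.

Fix a $(\beta/N)$-net $\Theta_0\subseteq\Theta$ of size at most $(3ND/\beta)^d$, so that $\log(|\Theta_0|/\delta)\le\iota$. Lemmas 8 to 10 are stated in Section B.6.

### B.1 Proof of Lemma 5: from suboptimality to rejections

Write $\rho=\rho_p$, and define
$$s=\frac{\Delta^\star-\Delta_p}\beta,\qquad u=\frac{(\Delta_p-G)_+}\beta,\qquad v=s+u,\qquad y=1+(1-\rho)s-\frac\alpha2\rho^2 .$$
Then $1-\rho=e^{-u}$. Pessimism gives $\beta v=\Delta^\star-\min\{G,\Delta_p\}\ge0$. Moreover,
$$1-e^{-u}(1+u)=\rho+(1-\rho)\log(1-\rho)=\sum_{k\ge2}\frac{\rho^k}{k(k-1)}\ge\frac{\rho^2}2 .$$
Therefore
$$y=1-ue^{-u}-\frac\alpha2\rho^2+ve^{-u}\ge e^{-u}(1+v)>0.\tag{6}$$
Set $\Psi_p=\beta(s-\log y)$.

Apply $\log w\le w-1$ to $w=py/\pi$ on the support of $\pi$, and average. This gives
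$${\rm KL}(\pi,p)\ge\mathbb E_\pi\log y+1-\mathbb E_py.$$
Substituting into (2),
$$J(\pi)-J(p)\le\beta\,\mathbb E_\pi[s-\log y]+\beta\,\mathbb E_p[y-1-s].$$
Since $y-1-s=-\rho s-\alpha\rho^2/2$, this is (3).

**(a)** Let $h(t)=t-\log(1+t)$. By (6),
$$s-\log y\le h(v)\le\min\{v,v^2/2\}.$$
Where $\Delta_p\ge G$ we have $\beta v={\rm Err}$, and elsewhere $\beta v=e_p$.

**(b)** Let $t=y-1$. Since $s\ge-u$, we have $t\ge-ue^{-u}-\frac18\ge-\frac12$. On this range, $h(t)\le\min\{|t|,t^2\}$. Now
$$s-\log y=\rho s+\frac\alpha2\rho^2+h(t).$$
The two claimed bounds follow from
$$|t|\le(1-\rho)|s|+\frac\alpha2\rho^2\qquad\text{and}\qquad t^2\le2s^2+\frac\alpha2\rho^2.\qquad∎$$

### B.2 Proof of Lemma 6: removing the overvaluation

Let $Z_n=g_n^\top(\theta_n-\theta^\star)$, and let $\rho_n$ be the rejection probability at step $n$. Then $|Z_n|\le2\gamma R\rho_n\le1/8$.

Projection onto $K$ does not increase the distance to $\theta^\star$, so
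$$\|\theta_{n+1}-\theta^\star\|_{M_n}^2\le\|\theta_n-\theta^\star\|_{M_{n-1}}^2+Z_n^2-2Z_n+\|g_n\|^2_{M_n^{-1}}.$$
Also,
$$\|g_n\|^2_{M_n^{-1}}=1-\frac{\det M_{n-1}}{\det M_n}\le\log\frac{\det M_n}{\det M_{n-1}}.$$
Put $W_n=Z_n-Z_n^2/2$. Summing over $n$ gives
$$\sum_nW_n\le\tfrac12\big(1+d\log(1+N\gamma^2D^2)\big)\le2\iota .$$

Write $\mathbb E_n$ for expectation given the past. Since $W_n^2\le\frac32Z_n^2$, Lemma 8 gives, with probability at least $1-\delta$,
$$\sum_n\big(\mathbb E_nZ_n-2\,\mathbb E_nZ_n^2\big)\le3\iota .$$
Here $\mathbb E_nZ_n=\gamma\,\mathbb E_{\pi_{\theta_n}}[\rho_{\theta_n}(\Delta_{\theta_n}-\Delta^\star)]$, and $2Z_n^2\le8\gamma^2R^2\rho_n^2=\gamma\tau\rho_n^2/2$.

Dividing by $\gamma N$ proves the lemma with $\tau$ in place of $\alpha\beta$ and $48\varepsilon$ on the right. By (5), replacing $\tau$ with $\alpha\beta$ costs at most $\varepsilon/2$. ∎

### B.3 Proof of Lemma 7: fine-tuning

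Condition on $\bar\pi$. Let $q_i$ be the empirical distribution of the responses generated at the $i$-th prompt $X_i$ of $\mathcal D_3$. Define the i.i.d. variables
$$Y_i(\theta)=\sum_a\big(q_i(a)-\pi_\theta(a|X_i)\big)(r^\star-r_\theta)(X_i,a),$$
and let $\bar Y(\theta)$ be their average. By (2),
$$J(\bar\pi)-J(\pi_\theta)=\mathbb EY_1(\theta)-\beta\,{\rm KL}(\bar\pi,\pi_\theta).$$

Let $T_\theta\le1$ be the mean over prompts of the squared total variation distance between $\bar\pi$ and $\pi_\theta$. Pinsker's inequality gives ${\rm KL}(\bar\pi,\pi_\theta)\ge2T_\theta$.

At each prompt, $r^\star-r_\theta$ ranges over an interval of length at most $2R$, so $|Y_i|\le2R$. Splitting into conditional mean and variance given $X_i$,
$$\mathbb EY_1(\theta)^2\le4R^2T_\theta+R^2/N .$$

Apply Lemma 8 to $\gamma Y_i(\theta)$ and take a union bound over $\Theta_0$. With probability at least $1-\delta$, every $\theta\in\Theta_0$ satisfies
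$$J(\bar\pi)-J(\pi_\theta)\le\bar Y(\theta)+\Big(\frac\tau4-2\beta\Big)T_\theta+\frac\tau{16N}+16\varepsilon\le\bar Y(\theta)+18\varepsilon,$$
where the last step uses (5).

Moving $\theta$ by at most $\beta/N$ changes each gap by at most $\beta/N$ and each log-probability by at most $1/N$. It therefore changes each $Y_i$ by at most $3R/N$, and $\beta\,{\rm KL}(\bar\pi,\pi_\theta)$ by at most $R/N$. The inequality thus holds on all of $\Theta$ with $25\varepsilon$ in place of $18\varepsilon$.

It remains to bound $\bar Y(\hat\theta)$. For $t\in[0,1]$, let $\lambda(t)$ be the average log-likelihood at $\hat\theta+t(\theta^\star-\hat\theta)$. Then
$$\lambda'(0)=\bar Y(\hat\theta)/\beta,\qquad\lambda''\ge-R^2/\beta^2,\qquad\lambda(t)-\lambda(0)\le N^{-2}.$$
Taylor's theorem at $t=\beta/(RN)$ gives $\bar Y(\hat\theta)\le3R/(2N)\le2\varepsilon$. ∎

### B.4 Proof of Theorem 3

Pessimism implies $\theta^\star\in K$, so (4) applies. By Lemma 5(a),
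$$\Psi_{\pi_\theta}\le\min\{{\rm Err},{\rm Err}^2/(2\beta)\}+2R\,\mathbf 1\{\Delta_\theta<G\}.$$

The sets $\{\Delta_\theta<G\}$ are preimages of homogeneous halfspaces under the map $(x,a,b)\mapsto(z,G)$. Their VC dimension is therefore at most $d+1$. For $\theta\in K$, the set contains no point of $\mathcal D_1$. By Lemma 9, with probability at least $1-\delta$,
$$\sup_{\theta\in K}\mathbb E_{\rm data}\mathbf 1\{\Delta_\theta<G\}\le c\,\iota/N.$$
Combining this with (1) and (4) proves the bound.

For merging, $\Delta_\theta$ is a convex combination of the members' gaps, so the indicator is identically zero. ∎

### B.5 Proof of Theorem 4

Put $\kappa=17e^R\sqrt\iota$. Let $V_n$ be the matrix $V$ built from the first $n$ examples, so that $\log(\det V/\det V_0)\le2\iota$. We establish three events, each of probability at least $1-\delta$.

**Pessimism.** Let $\xi=\tilde\theta-\theta^\star$, and let $S$ be the gradient of the summed DPO loss at $\theta^\star$. Since $\sigma'\ge e^{-R}/4$ on $[-R,R]$, optimality of $\tilde\theta$ gives
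$$0\ge S^\top\xi+\frac{e^{-R}}8\big(\|\xi\|_V^2-R^2\big).$$
The vector $S$ is a sum of the $z_n$ multiplied by centered label noise, so Lemma 10 gives $\|S\|_{V^{-1}}\le2\sqrt\iota$. Hence $\|\xi\|_V\le R+16e^R\sqrt\iota\le\kappa$. Thus $\theta^\star\in E$, the ensemble is pessimistic, and (4) applies conditionally on $\mathcal D_1$.

**The width.** Let $w=\max_{\theta\in E}\Delta_\theta-G$. Then $w\le\min\{2R,2\kappa\|z\|_{V^{-1}}\}$, and so
$$w^2\le4\kappa^2\min\{1,\|z\|^2_{V^{-1}}\}.$$
Set $W_n=\frac12\min\{1,\|z_n\|^2_{V_{n-1}^{-1}}\}$. Then $W_n^2\le W_n/2$ and
$$\sum_nW_n\le\sum_n\log\big(1+\|z_n\|^2_{V_{n-1}^{-1}}\big)=\log\frac{\det V}{\det V_0}\le2\iota.$$
Lemma 8 gives $\sum_n\mathbb E_nW_n\le6\iota$. Since $V\succeq V_{n-1}$, we obtain
$$\mathbb E_{\rm data}w^2\le48\kappa^2\iota/N.\tag{7}$$

**The student's error.** Let $e_\theta=|\Delta_\theta-\Delta^\star|\le2R$. Apply Lemma 8 to $e_\theta^2/(8R^2)$ and take a union bound over $\Theta_0$. Moving to a net point changes $e_\theta^2$ by at most $4R^2/N$. Thus, for all $\theta\in\Theta$,
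$$N\,\mathbb E_{\rm data}e_\theta^2\le2\|\theta-\theta^\star\|_V^2+16R^2\iota+12R^2 .$$
For $\theta\in E$ we have $\|\theta-\theta^\star\|_V\le2\kappa$, and therefore
$$\mathbb E_{\rm data}e_\theta^2\le9\kappa^2/N.\tag{8}$$

**Conclusion.** For $\theta\in E$ we have $\rho_\theta\le\min\{1,w/\beta\}$. Lemma 5(b) then gives
$$\Psi_{\pi_\theta}\le\min\Big\{\alpha w+e_\theta,\ \frac{\alpha w^2+we_\theta+2e_\theta^2}{\beta}\Big\}.$$
Using (1), (7), (8), the Cauchy–Schwarz inequality and $\alpha=1/(4\sqrt\iota)$,
$$\mathbb E_\pi\Psi_{\pi_\theta}\le\min\Big\{5\kappa\sqrt{\frac{C^\pi}N},\ \frac{51\,C_\infty^\pi\kappa^2\sqrt\iota}{\beta N}\Big\}.$$
The right side also dominates $\varepsilon=\min\{R\sqrt{\iota/N},\,4R^2\iota^{3/2}/(\beta N)\}$. The theorem follows from (4). ∎

### B.6 Technical results

**Lemma 8.** *Let $W_1,\dots,W_N$ be an adapted sequence with $|W_n|\le1$. With probability at least $1-\delta$,*
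$$\sum_n\big(\mathbb E_nW_n-\mathbb E_nW_n^2\big)\le\sum_nW_n+\log(1/\delta).$$

*Proof.* We have $e^{-w}\le1-w+w^2$ on $[-1,1]$. Hence $\exp\sum_n(\mathbb E_nW_n-\mathbb E_nW_n^2-W_n)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma 9** (Blumer et al., 1989). *Consider a class of sets with VC dimension at most $k$, where $k\ge1$, and $N$ i.i.d. points. With probability at least $1-\delta$, every set in the class that contains none of the points has probability at most $c\,(k\log(2N)+\log(1/\delta))/N$.*

**Lemma 10** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\eta_n$ be centered and 1-sub-Gaussian given $z_n$ and the past. Let $V=V_0+\sum_nz_nz_n^\top$ for a fixed $V_0\succ0$. With probability at least $1-\delta$,*
$$\Big\|\sum_n\eta_nz_n\Big\|^2_{V^{-1}}\le\log\frac{\det V}{\det V_0}+2\log\frac1\delta .$$
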